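# Design-based theory for adaptive experiments with limited-range dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive designs compute treatment probabilities from a sliding window of recent units. Li and Zhao (2026) proposed this property, with windows of order $t^\beta$ at time $t$ for any $\beta<1$, as a sufficient condition for design-based inference using inverse-propensity-weighted (IPW) and augmented IPW (AIPW) estimators. We ask how long the window can be, and show that the answer is logarithmic in the sample size $T$. In particular, that condition is insufficient for every $\beta>0$.

First, we find the exact threshold for asymptotic normality. With treatment probabilities at least $\epsilon$, the estimators are asymptotically normal under all designs with window $r$ if and only if $\sqrt r\,\rho^{-r}=o(T)$, where $\rho=2\sqrt{\epsilon(1-\epsilon)}$ for two arms. The proof determines, up to constant factors, the largest mixing time of an order-$r$ Markov chain with transition probabilities at least $\epsilon$.

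Second, for two arms, Wald confidence sets remain valid up to a strictly larger multiple of $\log T$, although the variance need not converge. At a still larger multiple, their coverage can be arbitrarily close to zero. These last two multiples have the same limit as $\epsilon\to0$.

*Keywords:* Finite-population inference; Martingale central limit theorem; Mixing time; Sliding window; Studentization

## 1 Introduction

An adaptive experiment chooses the treatment probabilities of each unit from the data on earlier units. When the population drifts, it is natural to use only recent data, as sliding-window bandit algorithms do. The probabilities then need not converge. This matters for inference, because the usual martingale central limit theorem requires the average conditional variance to be asymptotically nonrandom.

In this context, Hadad et al. (2021) and Bibaut et al. (2021) stabilized the variance by reweighting identically distributed units. For fixed potential outcomes, Sengupta et al. (2025) assumed that the averages of the inverse propensities converge to constants. Saco (2026) advocated studentizing by the realized quadratic variation when the variance does not converge. Li and Zhao (2026) developed a general design-based theory under variance convergence. To cover nonconverging probabilities, they proposed *limited-range dependence*: the probabilities at time $t$ use only the last $c_0t^\beta$ units, for some $\beta<1$.

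A design that reads only recent units can nevertheless remember old ones. It can copy information into new assignments before the old assignments leave the window, and only the forced exploration corrupts the copies. This raises our question: **how long a window guarantees valid inference, whatever the design does with it?** We answer it in two parts.

**The exact threshold for asymptotic normality.** We show that the longest time for which a design with window $r$ can remember its past has order $\sqrt r\,\rho^{-r}$ (Theorem 1). The central limit theorem holds for all such designs exactly when this time is $o(T)$ (Theorem 2).

The extremal design is a noisy majority rule, the device Bramson and Kalikow (1993) used to construct chains with several stationary laws. Block couplings based on Hellinger integrals appear in Johansson, Öberg and Pollicott (2012), and $\log(1/\rho)$ is the classical two-message error exponent with feedback (Berlekamp, 1964). Skorski (2026) studies how to learn binary chains of this kind. To our knowledge, the sharp order of the mixing time is new. Coupling disjoint blocks loses a factor of $r$, which we recover by a second-moment argument over overlapping windows.

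**Wald-type inference without variance convergence.** Beyond this threshold, the variance can remain random. We prove that the estimator is nevertheless asymptotically normal *given* its variance, for windows up to about $(\log T)/J$ with an explicit $J$ (Theorem 3). Unlike the classical mixed normal limit theorem (Hall and Heyde, 1980, Theorem 3.2), this needs neither nested experiments nor a limit for the variance. We then show that a larger multiple of $\log T$ lets a design imitate optional stopping and destroy coverage (Theorem 4). Thus overlap, bounded outcomes and linear variance growth do not by themselves justify studentization.

Theorem 3 is related to memory lower bounds for the coin problem (Braverman, Garg and Woodruff, 2020; Braverman, Garg and Zamir, 2021). Those bounds count the states of a reliable memory, whereas a window is a noisy memory whose usefulness depends on $\epsilon$. The constant $J$ is Gallager's (1965) function $E_0(2)$, which Merhav (2014) used to bound the mean squared error of a parameter sent through a channel.

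**Notation.** We write $\mathbb 1(\cdot)$ for an indicator, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_{\min}$ for the smallest eigenvalue. The symbol $\succeq$ is the positive semidefinite order, and $\xrightarrow{d}$ is convergence in distribution. Logarithms are natural. The letters $c,c'$ denote positive constants that do not depend on $T$ or $r$ and may change between lines.

## 2 Setting

### 2.1 Limited-range randomization

Units $t=1,\dots,T$ are randomized in order to arms in $\mathcal Z=\{1,\dots,K\}$, where $K\ge2$ is fixed. Unit $t$ has fixed covariates and fixed potential outcomes $\boldsymbol Y_t=(Y_t(1),\dots,Y_t(K))^\top$. It receives arm $Z_t$ and reveals $Y_t(Z_t)$. The assignments are the only source of randomness. Put $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $e_t(z)=\mathbb P(Z_t=z\mid\mathcal F_{t-1})$. As in Li and Zhao (2026), the population and the design may change with $T$.

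Fix $\epsilon\in(0,1/K)$. Let $W_t=(Z_{t-r+1},\dots,Z_t)$ denote the window, with $Z_s=1$ for $s\le0$.

**Definition 1 (Limited-range randomization).** A design has *range $r\ge1$ and floor $\epsilon$* if, for all $t$ and $z$, the probability $e_t(z)$ is a prespecified function of $W_{t-1}$ with values at least $\epsilon$. The function may depend on $t$.

Because outcomes and covariates are fixed, Definition 1 covers every rule with floor $\epsilon$ that uses the covariates together with the assignments and outcomes of the last $r$ units.

Put $p=1-(K-1)\epsilon$. Let $q_a$ be the distribution that *favors* arm $a$, so that $q_a(a)=p$ and $q_a(z)=\epsilon$ for $z\ne a$.

**Example 1.** A sliding-window greedy bandit uses $q_a$, where $a$ is the arm with the best observed performance among the last $r$ units.

**Example 2.** The *majority design* computes the lead
$$L_t=\sum_{s=t-r+1}^t\{\mathbb 1(Z_s=1)-\mathbb 1(Z_s=2)\}.$$
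It sets $e_{t+1}$ to $q_1$, $q_2$ or $(q_1+q_2)/2$ according as $L_t$ is positive, negative or zero.

### 2.2 Estimators and confidence sets

The estimand is $\tau_C=CT^{-1}\sum_t\boldsymbol Y_t$, where $C$ is a fixed matrix of full row rank. Given $\mathcal F_{t-1}$-measurable predictions $\hat{\boldsymbol m}_t=(\hat m_t(z))_{z\in\mathcal Z}$, the AIPW estimator is
$$\hat\tau_C=CT^{-1}\sum_{t=1}^T\hat{\boldsymbol Y}_t,\qquad \hat Y_t(z)=\hat m_t(z)+\frac{\mathbb 1(Z_t=z)}{e_t(z)}\{Y_t(z)-\hat m_t(z)\}.$$
The IPW estimator is the case $\hat{\boldsymbol m}_t=0$.

The errors $\boldsymbol D_t=\hat{\boldsymbol Y}_t-\boldsymbol Y_t$ are martingale differences. With $\boldsymbol A_t=\boldsymbol Y_t-\hat{\boldsymbol m}_t$, define
$$\Gamma_t=\operatorname{cov}(\boldsymbol D_t\mid\mathcal F_{t-1})=\operatorname{diag}\left\{\frac{A_t(z)^2}{e_t(z)}\right\}_{z\in\mathcal Z}-\boldsymbol A_t\boldsymbol A_t^\top,\qquad \check V=\frac1T\sum_{t=1}^T\Gamma_t,\qquad V=\mathbb E\check V .$$
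Let $\hat V$ be the sample covariance matrix of the $\hat{\boldsymbol Y}_t$. The Wald confidence set is
$$\mathcal S_\alpha=\left\{\tau:\ T(\hat\tau_C-\tau)^\top(C\hat VC^\top)^{-1}(\hat\tau_C-\tau)\le\chi^2_{\operatorname{rank}(C),1-\alpha}\right\}.$$
Li and Zhao's improved set $\tilde{\mathcal S}_\alpha$ uses the sample covariance matrix of the $\hat{\boldsymbol Y}_t-\hat{\boldsymbol m}_t$ in place of $\hat V$.

**Condition 1.** The $Y_t(z)$ and $\hat m_t(z)$ are uniformly bounded. Each $\hat{\boldsymbol m}_t$ is a function of the last $\ell$ assignments, where $\ell=o(T)$.

**Condition 2.** $\liminf_{T\to\infty}\lambda_{\min}(V)>0$.

Condition 1 permits any bounded learner trained on the last $\ell$ units. Under Conditions 1–2 and a fixed floor, Theorems 4 and 5 of Li and Zhao (2026) state that *variance convergence*,
$$\|\check V-V\|_F=o_{\mathbb P}(1),\tag{1}$$
implies
$$(CVC^\top)^{-1/2}\sqrt T(\hat\tau_C-\tau_C)\xrightarrow{d}\mathcal N(0,I)\quad\text{for every }C,\tag{2}$$
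and that both confidence sets then have asymptotic coverage at least $1-\alpha$.

## 3 Design-based theory of asymptotic normality

### 3.1 How long a design can remember

Under Definition 1, $(W_t)$ is an inhomogeneous Markov chain. We continue it after time $T$ by uniform randomization. Its memory over $n$ steps is measured by
$$\delta(n)=\sup_{t,\,w,\,w',\,B}\left|\mathbb P(W_{t+n}\in B\mid W_t=w)-\mathbb P(W_{t+n}\in B\mid W_t=w')\right|.$$
Define
$$\rho=2\sqrt{p\epsilon}+(K-2)\epsilon\in(0,1),\qquad N(r)=\sqrt r\,\rho^{-r}.$$

**Theorem 1.** There are constants $c,c'>0$, depending only on $K$ and $\epsilon$, such that for all $r\ge1$:

(i) every design with range $r$ and floor $\epsilon$ satisfies $\delta(n)\le3\exp\{-cn/N(r)\}$ for all $n$;

(ii) the majority design satisfies $\delta(n)\ge1-c'n/N(r)$ for all $n\le T$.

Thus no rule, even one that changes with time, remembers longer than the majority rule by more than a constant factor. Doeblin's argument bounds the mixing time by a multiple of $r(K\epsilon)^{-r}$. This exceeds $N(r)$ exponentially, since $K\epsilon<\rho$.

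### 3.2 The sharp threshold

**Theorem 2.** For a sequence of ranges $r=r_T$, the following are equivalent.

(i) $N(r)=o(T)$, that is,
$$\frac{\log T-\frac12\log\log T}{\log(1/\rho)}-r\longrightarrow+\infty .$$

(ii) Variance convergence (1) holds for all designs with range $r$ and floor $\epsilon$, and all populations and predictions satisfying Conditions 1–2.

(iii) The central limit theorem (2) holds for all such designs, populations and predictions.

When (i) fails, (2) already fails for the IPW estimator in a population of identical units.

The outcome model may use any window of length $o(T)$, whereas the design may use only a logarithmic one. The reason is that predictions do not feed back into the assignments. The restriction on the design is severe: with two arms and $\epsilon=0.1$, $N(r)$ exceeds $10{,}000$ at $r=16$.

**Remark 1.** The counterexample for Theorem 2 is nonadaptive for its first $\lceil T^{1/4}\rceil$ units and has range $O(\log T)$ afterwards. For every $\beta\in(0,1)$, it satisfies the hypotheses of Propositions 1(i)(b) and 3(iii)–(iv) of Li and Zhao (2026) and violates their conclusions. Section S1.2 also gives a counterexample within a single infinite experiment.

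Their proof sets the covariance of terms more than $c_0t^\beta$ apart to zero. This requires those terms to be uncorrelated, which a sliding window does not ensure. Their theorems that assume variance convergence directly are unaffected.

**Remark 2.** A long window can be made safe by erasing it periodically. Suppose that after every $n_1$ units, the next $r$ units are randomized with probabilities fixed in advance. Then $\delta(n_1+2r)=0$, and inequality (S5) below gives (1) under Condition 1 whenever $n_1+r=o(T)$. If also $r=o(n_1)$, the nonadaptive units form a vanishing fraction of the sample.

## 4 Wald-type inference beyond the threshold

### 4.1 Validity without variance convergence

One remembered bit is enough to make the variance random. To invalidate a Wald set, however, a design must make the variance depend on the accumulated estimation error, and tracking that error is harder. Define
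$$J=2\log K-3\log\{p^{1/3}+(K-1)\epsilon^{1/3}\}>0 .$$
Since $\check V$ may now stay random, we impose nondegeneracy on it directly.

**Condition 3.** For some $c>0$, $\mathbb P\{\lambda_{\min}(C\check VC^\top)\ge c\}\to1$.

**Theorem 3.** Let the design have range $r$ and floor $\epsilon$, where
$$e^{Jr}(\log T)^3=o(T),\tag{3}$$
and let Condition 1 hold.

(i) Every subsequential limit $(\boldsymbol M,\Xi)$ in distribution of $(T^{-1/2}\sum_t\boldsymbol D_t,\check V)$ satisfies $\boldsymbol M\mid\Xi\sim\mathcal N(0,\Xi)$.

(ii) If Condition 3 also holds, then $(C\check VC^\top)^{-1/2}\sqrt T(\hat\tau_C-\tau_C)\xrightarrow{d}\mathcal N(0,I)$. Moreover, for every $\alpha\in(0,1)$,
$$\liminf_{T\to\infty}\mathbb P(\tau_C\in\mathcal S_\alpha)\ge1-\alpha,\qquad\liminf_{T\to\infty}\mathbb P(\tau_C\in\tilde{\mathcal S}_\alpha)\ge1-\alpha .$$

For $K=2$, the arithmetic–geometric mean inequality gives
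$$e^{-J}=(p^{1/3}+\epsilon^{1/3})^3/4>2\sqrt{p\epsilon}=\rho .$$
Theorem 3 therefore reaches a strictly larger multiple of $\log T$ than Theorem 2, for every $\epsilon$. The same holds for any $K$ when $\epsilon$ is small.

Between the two thresholds, the Wald set can be valid although the estimator is not asymptotically normal. For example, take $\boldsymbol Y_t=(2,1)^\top$ and $C=(-1,1)$. The IPW variance $C\Gamma_tC^\top$ is $\{2-e_t(1)\}^2/\{e_t(1)e_t(2)\}$, which is bounded away from zero and differs under $q_1$ and $q_2$. The design in the proof of Theorem 2 locks into each of these with probability bounded away from zero. The limits are then nondegenerate scale mixtures of normal laws.

### 4.2 Failure at logarithmic range

For $0<\gamma<1-1/K$, let
$$\operatorname{kl}(\gamma)=\gamma\log\frac{K\gamma}{K-1}+(1-\gamma)\log\{K(1-\gamma)\},\qquad c^*=\inf_\gamma\max\left\{\frac1{2\operatorname{kl}(\gamma)},\ \frac3{2\gamma\log(1/\rho)}\right\}.$$

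**Theorem 4.** Fix $\bar c>c^*$, numbers $\alpha,\alpha_0\in(0,1)$, and a row vector $C$ with no zero entry. There are a population of identical units and designs with floor $\epsilon$ and range at most $\bar c\log T$ such that the IPW estimator satisfies Conditions 1–3 and
$$\limsup_{T\to\infty}\mathbb P(\tau_C\in\mathcal S_\alpha)\le\alpha_0 .$$

The design samples to a foregone conclusion (Anscombe, 1954), although its sample size is fixed. It stores the running estimation error in its own assignments using an error-correcting code. When the error is large, it switches to probabilities under which no further error accrues.

As $\epsilon\to0$, we have $\rho\to0$ and $J\to2\log K$. Also $\operatorname{kl}(\gamma)\uparrow\log K$ as $\gamma\downarrow0$. Hence both $1/J$ and $c^*$ tend to $1/(2\log K)$, and the constant in Theorem 3 is sharp in this limit. The table gives the coefficients of $\log T$ for two arms.

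| $\epsilon$ | Normality threshold, $1/\log(1/\rho)$ | Wald sets valid below $1/J$ | Wald sets can fail above $c^*$ |
|---|---|---|---|
| $0.1$ | 1.96 | 3.18 | 8.81 |
| $0.01$ | 0.62 | 1.24 | 3.75 |
| $\to0$ | 0 | 0.72 | 0.72 |

## 5 Discussion

A sliding window by itself justifies design-based inference only when its length is logarithmic. We located the threshold for asymptotic normality up to a bounded number of units. For Wald coverage, we determined the order of the threshold and the limit of its constant as $\epsilon\to0$. We have not determined that constant for fixed $\epsilon$. It lies between $\max\{1/J,\,1/\log(1/\rho)\}$ and $c^*$.

These are worst-case results for a fixed floor. A particular design may forget much faster, in which case (S5) applies with its own $\delta(n)$.

---

# Supplementary Material

Section S1 proves the results of Section 3, and Section S2 proves those of Section 4.

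**Notation and useful facts.** Put $\lambda=\frac12\log(p/\epsilon)$. Define three laws on the values $(1,-1,0)$ by
$$\nu_+=(p,\epsilon,(K-2)\epsilon),\qquad\nu_-=(\epsilon,p,(K-2)\epsilon),\qquad\nu_0=\rho^{-1}(\sqrt{p\epsilon},\sqrt{p\epsilon},(K-2)\epsilon).$$
Then $\nu_\pm(x)=\rho e^{\pm\lambda x}\nu_0(x)$. If $Z\sim q_a$ and $b\ne a$, then $\mathbb 1(Z=a)-\mathbb 1(Z=b)$ has law $\nu_+$.

Let $U_n$ be a random walk with step law $\nu_0$. The local limit theorem gives
$$\sup_x\mathbb P(U_n=x)\le c/\sqrt n,\qquad\mathbb P(U_n=0)\ge c'/\sqrt n\quad\text{for even }n.\tag{S1}$$

We also use two standard results.

- *Harris's (1960) inequality.* Increasing events of independent real random variables are positively correlated.
- *The local lemma* (Erdős and Lovász, 1975). Suppose each of finitely many events, determined by independent variables, has probability at most $\pi$ and shares variables with at most $D\ge1$ others. If $4\pi D\le1$, then with positive probability none occurs.

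## S1 Proofs of the results in Section 3

### S1.1 Lemmas

**Lemma S1.** Let $S$ be a sum of $r$ independent variables with law $\nu_+$. Put $\kappa_r=\mathbb P(S=0)$ and $\bar\kappa_r=\mathbb P(S\le0)$. Then $\bar\kappa_r\le\min\{\rho^r,c/N(r)\}$, and $\kappa_r\ge c'/N(r)$ for even $r$.

**Proof.** We have $\mathbb P(S=x)=\rho^re^{\lambda x}\mathbb P(U_r=x)$. Sum over $x\le0$, or take $x=0$, and apply (S1). ∎

**Lemma S2.** If $r$ is even, every design with range $r$ and floor $\epsilon$ satisfies $\delta(2r)\le1-cr\kappa_r$.

**Proof.** We construct $r$ opportunities for two runs of the design to meet, each of probability $\kappa_r$, and show that they overlap little.

*Step 1: reduction.* Each vector $e_t(\cdot\mid w)$ is a mixture of the $q_a$, with weights $\{e_t(a\mid w)-\epsilon\}/(1-K\epsilon)$. Draw an arm $f_t(w)$ from these weights, independently over $(t,w)$. From any initial window, the law of the assignments is the average over $f$ of their law under the design $q_{f_t(W_{t-1})}$. By convexity of total variation, we may assume that the design has this form with $f$ fixed.

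Shift the initial time to $0$. Let $P$ and $Q$ be the laws of $(Z_1,\dots,Z_{2r})$ from initial windows $w$ and $w'$.

*Step 2: meeting events.* Fix $s\in\{1,\dots,r\}$. Take prefixes $x,y\in\mathcal Z^s$ and a common continuation $u=(u_{s+1},\dots,u_{s+r})$. For $s<t\le s+r$, let $a_t$ be the arm favored after the history $(w,x,u_{s+1},\dots,u_{t-1})$. Let $b_t$ be the arm favored after $(w',y,u_{s+1},\dots,u_{t-1})$.

Enlarge the probability space of $P$ as follows. Let $x$ and $u$ be the actual assignments, and draw $y$ independently from the $Q$-law of the first $s$ assignments. If $a_t\ne b_t$, put
$$\xi_t=\mathbb 1(u_t=a_t)-\mathbb 1(u_t=b_t).$$
If $a_t=b_t$, draw $\xi_t$ afresh from $\nu_+$. Let $E_s$ be the event $\sum_{t=s+1}^{s+r}\xi_t=0$.

Do this for every $s$, with independent auxiliary draws. Let $\mathcal G_t$ be generated by all the prefixes $y$ and by the assignments and $\xi$-variables up to time $t$. Each $\xi_t$ has law $\nu_+$ given $\mathcal G_{t-1}$, so $P(E_s)=\kappa_r$.

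Enlarge $Q$ symmetrically. Now $y$ and $u$ are the actual assignments, $x$ is drawn from $P$, and the fresh draws come from $\nu_-$. Call the resulting events $\tilde E_s$.

Define a kernel $k(\cdot\mid a,b,\xi)$ on $\mathcal Z$. If $a=b$, it equals $q_a$. If $a\ne b$, it returns $a$ when $\xi=1$, returns $b$ when $\xi=-1$, and returns a uniform remaining arm when $\xi=0$. For fixed $s$, the laws of $(x,y,\xi,u)$ in the two enlarged spaces are
$$P(x)Q(y)\prod_{t=s+1}^{s+r}\nu_\pm(\xi_t)\,k(u_t\mid a_t,b_t,\xi_t).$$
They agree when $\sum_t\xi_t=0$. After time $s+r$, both chains evolve from the window $u$ by the same rule. Hence, for every $B\subseteq\mathcal Z^r$,
$$P(E_s,\ W_{2r}\notin B)+Q(\tilde E_s,\ W_{2r}\in B)=\kappa_r.\tag{S2}$$

*Step 3: overlaps.* Put $d=\sqrt{p\epsilon}-\epsilon\in(0,1)$. We claim that, for $1\le s<s+j\le r$,
$$P(E_s\cap E_{s+j})\le c\kappa_r(1-d^2/16)^j.\tag{S3}$$
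Write $b_t,\xi_t$ and $S=\sum_t\xi_t$ for the variables attached to $s$. Write $b_t',\xi'_t,S'$ for those attached to $s+j$. The actual favored arm $a_t$ is common to both.

Let $P_0$ have density $\rho^{-r}e^{-\lambda S}$ with respect to $P$. This reweights each step $t\in(s,s+r]$ by $e^{-\lambda\xi_t}/\rho$, so that $\xi_t$ has conditional law $\nu_0$. At a common time $t\in(s+j,s+r]$, there are three cases given $\mathcal G_{t-1}$.

- If $b_t=b_t'\ne a_t$, then $\xi'_t=\xi_t$.
- If $b_t=a_t$ or $b'_t=a_t$, one of $\xi_t,\xi'_t$ is a fresh draw. The reweighting then does not affect $\xi_t'$, whose mean is $p-\epsilon\ge d$.
- If $a_t,b_t,b'_t$ are distinct, the $P_0$-mean of $\xi'_t$ is $(\sqrt{p\epsilon}-\epsilon)/\rho\ge d$.

A second change of measure retains the factor $r^{-1/2}$. Choose $\eta>0$ with $e^{2\eta}=1+d/4$, and put $\Psi_n(x)=\mathbb Ee^{-\eta|x+U_n|}$. By (S1), $\Psi_r(0)\le c/\sqrt r$. Let $P_1$ have density $e^{-\eta|S|}/\Psi_r(0)$ with respect to $P_0$.

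Suppose the current partial sum of the $\xi_t$ is $x$ and $n$ steps remain. Then $P_1$ reweights the next step by $\Psi_{n-1}(x+\xi_t)/\Psi_n(x)$. The denominator is an average of the values of $\Psi_{n-1}$ at $x-1,x,x+1$, and $\log\Psi_{n-1}$ is $\eta$-Lipschitz. The weight therefore lies within $d/4$ of $1$.

Take $\theta=d/8$ and use $e^v\le1+v+v^2$ for $|v|\le1$. Under $P_1$, the increments of $S-S'$ obey the following conditional bounds.

| Times | Increment | Mean at most | Mean of $e^{\theta\cdot\text{increment}}$ at most |
|---|---|---|---|
| $(s,s+j]$ | $\xi_t$ | $d/4$ | $1+3d^2/64$ |
| $(s+j,s+r]$ | $\xi_t-\xi_t'$ | $-d/2$, unless the increment is identically $0$ | $1$ |
| $(s+r,s+r+j]$ | $-\xi'_t$ | $-d$ | $1-7d^2/64$ |

Multiplying these bounds gives $\mathbb E_{P_1}e^{\theta(S-S')}\le(1-d^2/16)^j$. Therefore
$$P(S=S'=0)=\rho^r\Psi_r(0)\,P_1(S=S'=0)\le\frac{c}{N(r)}(1-d^2/16)^j.$$
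Lemma S1 now gives (S3).

*Step 4: conclusion.* Put $I=\sum_{s=1}^r\mathbb 1(E_s)$ and $\tilde I=\sum_{s=1}^r\mathbb 1(\tilde E_s)$. By (S3), $\mathbb E_PI^2\le cr\kappa_r$. Exchanging $w$ and $w'$ gives the same bound for $\mathbb E_Q\tilde I^2$. Summing (S2) over $s$ and applying Cauchy–Schwarz,
$$r\kappa_r\le(cr\kappa_r)^{1/2}\left\{P(W_{2r}\notin B)^{1/2}+Q(W_{2r}\in B)^{1/2}\right\}.$$
Thus $P(W_{2r}\in B)-Q(W_{2r}\in B)\le1-r\kappa_r/(2c)$ for every $B$. ∎

The next lemma supplies the population used in the counterexamples.

**Lemma S3.** Let $C=(C_1,\dots,C_K)$ have no zero entry. Take $Y_t(z)=q_1(z)/C_z$ and $\hat{\boldsymbol m}_t=0$. Then
$$C\boldsymbol D_t=q_1(Z_t)/e_t(Z_t)-1,\tag{S4}$$
which vanishes when $e_t=q_1$. If $\Sigma_a$ denotes $\Gamma_t$ when $e_t=q_a$, then $\Sigma_a+\Sigma_b$ is positive definite for $a\ne b$.

**Proof.** Substitution gives (S4). For $v\in\mathbb R^K$, the quantity $v^\top\Sigma_av$ is the variance of $v_ZY_t(Z)/q_a(Z)$ when $Z\sim q_a$. It vanishes exactly on the line spanned by $(q_a(z)/Y_t(z))_{z\in\mathcal Z}$. These lines differ for different $a$. ∎

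### S1.2 Proofs of the theorems

**Proof of Theorem 1.** (i) For even $r$, Lemmas S1–S2 give $\delta(2r)\le1-cr/N(r)$, and in particular $cr/N(r)\le1$. The coefficient $\delta$ is submultiplicative and at most $1$, so
$$\delta(n)\le\{1-cr/N(r)\}^{\lfloor n/(2r)\rfloor}\le\exp\left\{1-\frac{cn}{2N(r)}\right\}.$$
For odd $r$, regard the design as having range $r+1$ and use $N(r+1)\le\sqrt2\,N(r)/\rho$.

(ii) Start from the window $(1,\dots,1)$. Until the lead first becomes nonpositive, the assignments can be coupled to equal an independent $q_1$ sequence. For that sequence, each lead is nonpositive with probability at most $\bar\kappa_r$, since the initial ones only increase it. Thus $\mathbb P(L_n>0)\ge1-n\bar\kappa_r$.

By symmetry, $\mathbb P(L_n>0)\le n\bar\kappa_r$ from the window $(2,\dots,2)$. Hence $\delta(n)\ge1-2n\bar\kappa_r$, and Lemma S1 applies. ∎

**Proof of Theorem 2.** At $r=(\log T-\frac12\log\log T)/\log(1/\rho)$, $N(r)$ has order $T$. Also $1/\rho\le N(r+1)/N(r)\le\sqrt2/\rho$. The two forms of (i) are therefore equivalent.

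*(i) implies (ii).* Put $R=\max(r,\ell)$. The matrix $\Gamma_t$ is a bounded function of $Z_{t-R},\dots,Z_{t-1}$, so its conditional mean given $\mathcal F_{t-R-1}$ is a function of $W_{t-R-1}$. For $s<t-R$, an entry of $\Gamma_s$ and an entry of $\Gamma_t$ thus have covariance at most $c\,\delta(t-R-1-s)$ in absolute value. Summing,
$$\mathbb E\|\check V-V\|_F^2\le\frac cT\Big\{r+\ell+\sum_{n=0}^T\delta(n)\Big\}.\tag{S5}$$
By Theorem 1(i), this is at most $c\{\ell+N(r)\}/T$, which tends to $0$.

*(ii) implies (iii).* This is the result of Li and Zhao quoted in Section 2.2.

*(iii) implies (i).* Suppose that $T\le cN(r)$ along a subsequence. Replacing $r$ by $\min\{r,\lceil2\log T/\log(1/\rho)\rceil\}$ preserves this bound. Use the population of Lemma S3. Off the subsequence, alternate deterministically between $q_1$ and $q_2$.

On the subsequence, put $n_0=\lceil T^{1/4}\rceil$. Randomize the first $n_0$ units uniformly, use $q_{Z_{n_0}}$ for the next $r$ units, and follow the majority design afterwards. This design has range $r$.

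For $a=1,2$, let $F_a$ be the event that $e_t=q_a$ for all $t>n_0$. For an independent $q_1$ sequence, the events $\{L_t>0\}$ are increasing in the variables $\mathbb 1(Z_s=1)-\mathbb 1(Z_s=2)$. Harris's inequality, symmetry and Lemma S1 give, for large $T$,
$$\mathbb P(F_a)\ge K^{-1}(1-\bar\kappa_r)^T\ge c'>0.$$
Consequently $V\succeq c(\Sigma_1+\Sigma_2)$, so Condition 2 holds. On $F_1$, however, (S4) gives $\sqrt T|\hat\tau_C-\tau_C|\le cn_0/\sqrt T\to0$. Every limit of the standardized estimator along the subsequence has an atom at zero, and (2) fails. ∎

*A single infinite experiment.* Fix $\beta\in(0,1)$. Draw $Z_1$ uniformly, and apply the majority rule to the last $r_t=\min\{t-1,\lceil t^\beta\rceil\}$ units at each time $t\ge2$. The same argument shows that each of $q_1,q_2$ is used forever with probability at least $K^{-1}\prod_{t\ge2}(1-\rho^{r_t})>0$. With the population of Lemma S3, Condition 2 holds and (2) fails, as claimed in Remark 1.

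## S2 Proofs of the results in Section 4

### S2.1 Lemmas

A martingale with values in $[0,1]$ can have expected total variation of order $\sqrt T$ over $T$ steps. The next lemma rules this out for forecasts of a future window. Its first step is in the spirit of Krylov's (1980) occupation estimates and of the coin-problem lower bound of Braverman, Garg and Zamir (2021). Its second step uses Hölder's inequality as in Arikan (1996).

**Lemma S4.** Assume (3). For $t_1\le T$ and $g:\mathcal Z^r\to[0,1]$, put $G_t=\mathbb E\{g(W_{t_1})\mid\mathcal F_t\}$. Uniformly over $t_1$, $g$ and designs with range $r$ and floor $\epsilon$,
$$\sum_{t<t_1}\mathbb E|G_{t+1}-G_t|=o(\sqrt T).$$

**Proof.** By the Markov property, $G_t=g_t(W_t)$ for some $g_t:\mathcal Z^r\to[0,1]$. Put $\Delta_t=G_{t+1}-G_t$, so that $\sum_t\mathbb E\Delta_t^2\le1$.

Fix $\Lambda>1$, and partition $[0,1]$ into cells of length $h=(\log T/T)^{1/2}$, the last possibly shorter. Call a cell *dense* at time $t$ if it contains $G_t$ with probability above $\Lambda h$, and *sparse* otherwise. Let $O_t$ be the event that $G_t$ lies in a sparse cell, and put $\mu_t=\mathbb P(O_t)$.

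*Step 1: the martingale moves little in dense cells.* Let $(G'_t)$ be an independent copy of $(G_t)$. Let $\phi$ be the even convex function with $\phi(0)=\phi'(0)=0$ and $\phi''(x)=h^{-1}\mathbb 1(|x|\le2h)$. Then $0\le\phi\le2$ on $[-1,1]$, and
$$\phi(x+y)-\phi(x)-\phi'(x)y\ge\frac{y^2}{2h}\,\mathbb 1(|x|\le h,\ |y|\le h).$$
Apply Jensen's inequality to the step of $G'$, and this inequality to the step of $G$. The linear term has mean zero, so
$$\begin{aligned}\mathbb E\phi(G_{t+1}-G'_{t+1})-\mathbb E\phi(G_t-G_t')&\ge\frac1{2h}\mathbb E\left[\Delta_t^2;\ |\Delta_t|\le h,\ |G_t-G_t'|\le h\right]\\&\ge\frac\Lambda2\,\mathbb E\left[\Delta_t^2;\ |\Delta_t|\le h,\ O_t^c\right].\end{aligned}$$
Telescoping gives
$$\sum_t\mathbb E\left[\Delta_t^2;\ |\Delta_t|\le h,\ O_t^c\right]\le4/\Lambda.\tag{S6}$$

*Step 2: sparse cells are rarely occupied.* Fix $t\le t_1-r$. Put
$$P_w(u)=\mathbb P(W_{t+r}=u\mid W_t=w),\qquad d(w,u)=|g_{t+r}(u)-g_t(w)|+h.$$
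Let $B=p^{1/3}+(K-1)\epsilon^{1/3}$. Every vector of treatment probabilities is a mixture of the $q_a$, so by concavity its cube roots sum to at least $B$. Summing over the coordinates of $u$ from last to first gives $\sum_uP_w(u)^{1/3}\ge B^r$.

Fix $u$. If the cells of $g_t(w)$ and $g_{t+r}(u)$ are $i$ positions apart, then $d(w,u)\ge h\max(i,1)$. Each sparse cell has probability at most $\Lambda h$. Summing over cells,
$$\mathbb E[1/d(W_t,u);\ O_t]\le c\Lambda\log T.$$
Write $P_w^{1/3}=(P_wd^2)^{1/3}(1/d)^{2/3}$. Hölder's inequality yields
$$\mu_tB^r\le\sum_u\mathbb E[P_{W_t}(u)^{1/3};\ O_t]\le\left\{\mathbb E\,d(W_t,W_{t+r})^2\right\}^{1/3}\left(cK^r\Lambda\log T\right)^{2/3}.$$
Since $K^2/B^3=e^J$, cubing gives
$$\mu_t^3\le c\Lambda^2e^{Jr}(\log T)^2\left\{\mathbb E(G_{t+r}-G_t)^2+h^2\right\}.$$

By orthogonality of martingale increments, the terms in braces sum over $t\le t_1-r$ to at most $r+Th^2$. This is $O(\log T)$ by (3). Thus (3) gives $\sum_{t\le t_1-r}\mu_t^3=o(T)$. Hölder's inequality, together with $\mu_t\le1$ for the last $r$ times, gives $\sum_{t<t_1}\mu_t=o(T)$.

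*Step 3: conclusion.* Separate the increments larger than $h$, those made from sparse cells, and the rest. By Cauchy–Schwarz and (S6),
$$\sum_t\mathbb E|\Delta_t|\le\frac1h+\Big(\sum_t\mu_t\Big)^{1/2}+\Big(\frac{4T}\Lambda\Big)^{1/2}.$$
Divide by $\sqrt T$, let $T\to\infty$, and then let $\Lambda\to\infty$. ∎

**Lemma S5.** Assume (3) and Condition 1, and put $\boldsymbol M_T=T^{-1/2}\sum_t\boldsymbol D_t$. For every $v\in\mathbb R^K$ and every continuous real function $\psi$ of a $K\times K$ matrix,
$$\mathbb E\left[\left\{e^{iv^\top\boldsymbol M_T}-e^{-v^\top\check Vv/2}\right\}\psi(\check V)\right]\to0.$$

**Proof.** Put $X_t=v^\top\boldsymbol D_t/\sqrt T$. Uniformly in $t$ and in the history,
$$\mathbb E(e^{iX_t}\mid\mathcal F_{t-1})=1-\frac{v^\top\Gamma_tv}{2T}+O(T^{-3/2}).$$
For large $T$, the product $\mathcal E_t=\prod_{s\le t}e^{iX_s}/\mathbb E(e^{iX_s}\mid\mathcal F_{s-1})$ is therefore a uniformly bounded martingale. Its increments are at most $c/\sqrt T$ in modulus, and
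$$\mathcal E_T=\exp\left\{iv^\top\boldsymbol M_T+v^\top\check Vv/2+O(T^{-1/2})\right\}.\tag{S7}$$
For a bounded $\mathcal F_T$-measurable $\Phi$, put $\Phi_t=\mathbb E(\Phi\mid\mathcal F_t)$. Orthogonality of martingale increments gives
$$|\mathbb E\{(\mathcal E_T-1)\Phi\}|\le\frac c{\sqrt T}\sum_{t=1}^T\mathbb E|\Phi_t-\Phi_{t-1}|.\tag{S8}$$

Fix $k$, and let $\Phi$ be a product of one entry from each of $\Gamma_{t_1},\dots,\Gamma_{t_k}$. Put $R=\max(r,\ell)=o(T)$. Then $\Phi$ depends only on the assignments with indices in $\mathcal T=\bigcup_j[t_j-R,t_j-1]$. By Cauchy–Schwarz, the terms with $t\in\mathcal T$ contribute at most $c\sqrt{kR}=o(\sqrt T)$ to the sum in (S8).

The remaining indices form at most $k+1$ intervals. For such an interval $(t',t'']$, write $\Phi=\Phi^-\Phi^+$. Here $\Phi^-$ is $\mathcal F_{t'}$-measurable, $\Phi^+$ depends only on assignments after $t''$, and both are bounded. By the Markov property, $\mathbb E(\Phi^+\mid\mathcal F_{t''})=g(W_{t''})$ for a bounded $g$. Hence
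$$\Phi_t=\Phi^-\,\mathbb E\{g(W_{t''})\mid\mathcal F_t\},\qquad t'\le t\le t''.$$
After rescaling $g$, Lemma S4 shows that this interval also contributes $o(\sqrt T)$.

Thus (S8) tends to zero uniformly in $t_1,\dots,t_k$. A monomial in the entries of $\check V$ is an average of such products, so $\mathbb E\{(\mathcal E_T-1)\psi(\check V)\}\to0$ for every polynomial $\psi$. Since $\check V$ stays in a compact set, the same holds for every continuous $\psi$. Apply this to the function $\Xi\mapsto\psi(\Xi)e^{-v^\top\Xi v/2}$ and use (S7). ∎

### S2.2 Proof of Theorem 3

The pairs $(\boldsymbol M_T,\check V)$ are tight. By Lemma S5, every subsequential limit satisfies $\mathbb E(e^{iv^\top\boldsymbol M}\mid\Xi)=e^{-v^\top\Xi v/2}$ for all $v$. This proves (i).

Under Condition 3, $C\Xi C^\top$ is almost surely nonsingular. The continuous mapping theorem gives the normal limit in (ii) along every convergent subsequence, and hence along the whole sequence.

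Now let $\boldsymbol B_t$ be either $\boldsymbol Y_t$ or $\boldsymbol A_t$. Each of $\boldsymbol D_t$, $\boldsymbol D_t\boldsymbol B_t^\top$ and $\boldsymbol D_t\boldsymbol D_t^\top-\Gamma_t$ is a bounded martingale difference, so its average is $O_{\mathbb P}(T^{-1/2})$. The sample covariance matrix of the $\boldsymbol B_t+\boldsymbol D_t$ therefore equals $\check V+\Omega+o_{\mathbb P}(1)$, where $\Omega\succeq0$ is the sample covariance matrix of the $\boldsymbol B_t$.

These two choices of $\boldsymbol B_t$ give the two covariance estimators. By Condition 3, each Wald statistic at $\tau_C$ is at most
$$T(\hat\tau_C-\tau_C)^\top(C\check VC^\top)^{-1}(\hat\tau_C-\tau_C)+o_{\mathbb P}(1).$$
This converges in distribution to $\chi^2_{\operatorname{rank}(C)}$, which proves the coverage claims. ∎

### S2.3 Proof of Theorem 4

We construct an ideal design that keeps a counter, and then show that a design with logarithmic range can reproduce it.

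*Step 1: parameters.* Choose $\gamma$ for which both terms in the definition of $c^*$ are below $\bar c$. Increasing $\epsilon$ slightly preserves this and respects the original floor, so we may assume that $\epsilon$ is rational. Choose a fixed integer $k$ so large that, with $b=\lfloor\bar c\log T/(k+1)\rfloor$ and $n=kb$,
$$\lim_{T\to\infty}\frac{n\operatorname{kl}(\gamma)}{\log T}>\frac12,\qquad\lim_{T\to\infty}\frac{\gamma n\log(1/\rho)}{\log T}>\frac32.\tag{S9}$$

Use the population of Lemma S3, and put $S_t=\sum_{s\le t}C\boldsymbol D_s$. Every unit will be randomized by some $q_a$. Call the unit *active* if $a\ne1$. By (S4), an inactive unit contributes $0$ to $S_t$. An active unit contributes $p/\epsilon-1$, $\epsilon/p-1$ or $0$, with probabilities $\epsilon$, $p$ and $(K-2)\epsilon$.

This law does not depend on $a$. It has mean zero and positive variance. Its values lie in a fixed lattice and are at most $1/\epsilon$ in absolute value.

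*Step 2: the ideal design.* Fix $A$ with $(\epsilon A)^2=2\chi^2_{1,1-\alpha}$ and $A>0$. Let $\zeta\in(0,\gamma/5)$ be a constant to be chosen. Starting after unit $\lceil T^{1/4}\rceil$, form as many consecutive blocks of $b$ units as fit by time $T/2$. Use $q_1$ outside the blocks.

A *state* is either a lattice point of absolute value at most $\sqrt T\log T$, or the stopped state $\partial$. There are $T^{1/2+o(1)}$ states. For block $j$ and state $\sigma$, we will choose a codeword $x_j(\sigma)\in\mathcal Z^b$, with $x_j(\partial)=(1,\dots,1)$.

The ideal design starts in state $\sigma_1=0$. In block $j$, it favors the arms listed in $x_j(\sigma_j)$, in order. The state $\partial$ is absorbing. From any other state, at the end $t$ of block $j$, add the block's increments (S4) to $\sigma_j$ to obtain $\sigma'$. Set $\sigma_{j+1}=\partial$ if
$$|\sigma'|>\sqrt T\log T,\qquad\text{or}\qquad t\ge\zeta T\ \text{ and }\ |\sigma'|\ge A\sqrt t.$$
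Otherwise set $\sigma_{j+1}=\sigma'$. Until the design stops, its state equals $S_t$ at each block end. The update is a function of $j$, $\sigma_j$ and the assignments in block $j$.

*Step 3: the code.* A *path* is a sequence of states over $k$ consecutive blocks in which each transition either ends at $\partial$ or moves between lattice points at distance at most $b/\epsilon$. For large $T$, we claim that the codewords can be chosen with the following property.

> **(P)** If two paths over the same $k$ blocks differ in every block, their concatenated codewords differ in at least $\gamma n$ positions.

Choose the codewords with $\sigma\ne\partial$ independently and uniformly. For a given pair of such paths, the number of disagreements is $\operatorname{Binomial}(n,1-1/K)$. By Chernoff's bound, (P) fails for this pair with probability at most $e^{-n\operatorname{kl}(\gamma)}$.

Every state has $O(b)$ possible successors, and every state other than $\partial$ has $O(b)$ possible predecessors. A given random codeword thus lies on $O(b^k)$ paths. Each of these can be paired with at most $T^{1/2+o(1)}$ other paths. Each failure event involves at most $2k$ codewords, so it shares codewords with at most $T^{1/2+o(1)}$ other failure events. The local lemma and the first inequality in (S9) prove the claim.

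*Step 4: a design with logarithmic range.* The actual design reconstructs the state from the window. In blocks $j\le k$, it runs the update from $\sigma_1=0$.

In a block $j>k$, it tries every state as a candidate for $\sigma_{j-k}$. For each candidate, it runs the update on the observed assignments of blocks $j-k,\dots,j-1$, computing (S4) from that candidate's codewords. This produces a path and a guess for $\sigma_j$. The design selects the candidate whose concatenated codewords agree with the most observed assignments, breaking ties in a fixed order. It then uses the codeword of that candidate's guess. Its range is at most $(k+1)b\le\bar c\log T$.

We bound the probability that this rule errs on data generated by the ideal design. Fix $j$ and a candidate. On the $k$ blocks, let $a_t$ be the true favored arms and $a'_t$ the candidate's. Both are predictable. Put
$$\xi_t=\mathbb 1(Z_t=a_t)-\mathbb 1(Z_t=a'_t),\qquad H=\#\{t:a_t\ne a_t'\}.$$
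The conditional mean of $e^{-\lambda\xi_t}$ is $\rho$ when $a_t\ne a'_t$ and $1$ otherwise. Hence $\rho^{-H}\exp(-\lambda\sum_t\xi_t)$ has mean $1$.

Two state sequences driven by the same assignments stay together once they meet. A candidate with a wrong guess therefore differs from the truth in all $k$ blocks, and (P) gives $H\ge\gamma n$. To be selected, it also needs $\sum_t\xi_t\le0$. By Markov's inequality, these two events occur together with probability at most $\rho^{\gamma n}$.

A union bound over blocks and candidates gives error probability at most $T^{3/2+o(1)}\rho^{\gamma n}$, which tends to zero by (S9). The two designs agree until the first error. They can thus be coupled to have identical assignments and treatment probabilities with probability tending to one. It remains to analyze the ideal design.

*Step 5: the design stops with high probability.* Let $n(t)$ count the active units up to time $t$. By Step 1, $S_t=R_{n(t)}$ for a mean-zero random walk $(R_i)$ with a fixed, bounded, nondegenerate step law. We extend the walk independently after the last active unit.

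Apply (P) with one path constantly equal to $\partial$. Any $k$ consecutive blocks before stopping then contain at least $\gamma n$ active units. For large $T$, it follows that
$$\gamma t/2\le n(t)\le t\tag{S10}$$
whenever $t\ge\zeta T$ lies in a block whose state is not $\partial$.

Consider the event
$$|R_i|\ge2A\sqrt{i/\gamma}\quad\text{for some }i\in[\zeta T,\gamma T/5].\tag{S11}$$
By Donsker's theorem and the law of the iterated logarithm for Brownian motion at zero, we can fix $\zeta$ so small that (S11) has probability at least $1-\alpha_0$ for all large $T$.

On this event, the design stops by the end of the last block. Suppose it does not. By (S10), the $i$th active unit occurs, in a block that ends at some $t\in[\zeta T,3i/\gamma]$. For large $T$,
$$|S_t|\ge2A\sqrt{i/\gamma}-b/\epsilon\ge A\sqrt t,$$
which triggers the stopping rule and gives a contradiction.

*Step 6: coverage and regularity.* Suppose the design stops at time $t^*$. For large $T$, either stopping criterion implies $|S_{t^*}|\ge A\sqrt{t^*}$. All later increments vanish. Since the units are identical,
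$$\hat\tau_C-\tau_C=\frac{S_{t^*}}T,\qquad0<C\hat VC^\top\le\frac1{T-1}\sum_{t=1}^T(C\boldsymbol D_t)^2\le\frac{t^*}{\epsilon^2(T-1)}.$$
The Wald statistic is therefore at least $(1-1/T)(\epsilon A)^2>\chi^2_{1,1-\alpha}$. The coverage has limit superior at most $\alpha_0$.

Finally, Kolmogorov's inequality gives $\mathbb P(\max_t|S_t|>\sqrt T\log T)\to0$. With probability tending to one, the design thus does not stop before time $\zeta T$. By (S10), some arm $a\ne1$ is then favored at least $cT$ times, while arm $1$ is favored at least $T/2$ times. Hence $\check V\succeq c(\Sigma_1+\Sigma_a)$ with probability tending to one. Lemma S3 gives Conditions 2 and 3, and Condition 1 is immediate. ∎
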